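# The Limits of Robust Data-Driven Efficiency Guarantees in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferring values from bids gives precise welfare estimates but relies on exact optimization. Price of anarchy bounds tolerate mistakes but are coarse. The empirical price of anarchy combines the two approaches for single-parameter bidders. We determine how far they can be combined when bidders value bundles.

We consider $n\ge2$ bidders with independent private valuations in $[0,1]$ over $m$ items. Valuations come from a class closed under maxima and under averaging across disjoint sets of items, such as the XOS, subadditive or monotone valuations. When best responses carry small additive errors, the best worst-case guarantee over *all* auctions is the *correlation gap* $\kappa$ of the class.

For fixed $n$ and $\gamma>0$ and large $m$, there is a prior under which no equilibrium of any auction generates data that certify the ratio $\kappa-\gamma$, even if bidders forgo only $e^{-\Omega(m)}$ in utility. Conversely, a prior-free auction with exponentially long bids and a small subsidy attains $\kappa$, up to a small additive loss, in every equilibrium with inverse-polynomial error. Two sample averages certify this guarantee.

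Finally, we bound the gap for the standard classes. As $n$ grows, simultaneous first-price auctions have the optimal price of anarchy for approximate Bayes-Nash equilibria with XOS or subadditive bidders, among all auctions that have such equilibria. This was previously known only for auctions with restricted action spaces.

## 1 Introduction

Whoever runs an auction would like to know how much welfare it loses. Bids are observed and values are not, so any answer rests on an assumption about behavior. Structural inference assumes exact best responses. Price of anarchy bounds need only approximate best responses, but they describe the worst market that the auction could face.

Hoy, Nekipelov and Syrgkanis [2015] proposed taking the worst case only over markets that could have produced the observed bids. They bounded this *empirical price of anarchy* for single-parameter bidders. Their proposal raises the hope that the conflict between precision and robustness comes from our methods, and that enough data from a well-designed auction would remove it.

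The hope matters most in combinatorial auctions, where worst-case bounds are weak and valuations have exponentially many parameters. It is also plausible there. The known general lower bounds restrict the number of actions [Roughgarden, 2014]. Without that restriction, one can perturb the VCG auction so that truthful bidding is strictly dominant. In exact equilibrium its bids reveal the valuations, and its outcome is almost efficient.

We show that the conflict is real. Suppose that a bidder may overlook an exponentially small gain. Then there are markets in which no auction and no amount of data can rule out a large loss, even when the outcome is in fact optimal. For a broad family of valuation classes we identify this loss exactly. It is the largest factor by which correlating the bidders' valuations, while keeping their marginals, can raise the optimal welfare. This factor governs the answer even though all of our markets have independent valuations.

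### 1.1 Methods

**The barrier.** Consider a bidder with $N$ alternative uses for the items, drawn independently. Whatever menu she faces, one more use from the same distribution raises her optimal utility by at most $1/(N+1)$ on average. She can therefore ignore it and remain near a best response. We give every bidder one extra use, and choose these uses to fit together. The optimal welfare rises and the data stay the same.

**The certificate.** Any bidder-specific bundle prices bound the optimal welfare: add the bidders' utilities at those prices to the seller's best revenue. Our auction measures these utilities with rare random offers. Each bidder's prices are set by another bidder, who is paid to make the bound small. Transport duality then bounds the equilibrium certificate by the welfare of a correlated version of the bids.

#### Robustness

- **Arbitrary mechanisms.** The barrier puts no limit on messages, computation, randomization or transfers.
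- **Unlimited data.** The analyst may know the distribution of actions exactly.
- **Learning and experiments.** When valuations are redrawn in each round, the barrier holds over any horizon, even if the auctioneer changes the auction adaptively.

### 1.2 Contributions

All results concern independent private valuations in $[0,1]$ and additive errors in best responses.

- **A barrier for all auctions.** For every closed class (Definition 1), there is a prior under which no equilibrium data certify a ratio appreciably below the correlation gap (Theorem 6).
- **A matching auction.** A prior-free auction attains and certifies the correlation gap, up to a small additive loss and subsidy (Theorem 11). We make no claim about its computational efficiency.
- **The standard classes.** As $n$ grows, the ratios $e/(e-1)$ for XOS and $2$ for subadditive bidders cannot be improved by any auction that has approximate equilibria (Corollary 17). A constant barrier remains for submodular bidders (Proposition 18). There is none for gross substitutes (Theorem 19).

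The barrier concerns particular priors. In other markets, data may certify much better bounds.

### 1.3 Related Work

The empirical price of anarchy is due to Hoy et al. [2015], who build on the revenue covering of Hartline et al. [2014]. We use their definition, with an explicit tolerance and with combinatorial valuations.

The closest lower bound is that of Roughgarden [2014]. It converts communication lower bounds into bad approximate equilibria of mechanisms with a sub-doubly-exponential number of actions. Our barrier drops the restriction on actions. It also limits what the data of *every* equilibrium under one prior can certify. However, it needs incomplete information, which his does not.

The two barriers can differ numerically. For two subadditive bidders the communication barrier is $2$ [Ezra et al., 2019], while the correlation gap is at most $3/2$. Chiesa et al. [2014] exhibit a different fragility, specific to VCG, when bidders are unsure of their own values.

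Our instances use the random partitions of Nisan [2002] and Dobzinski et al. [2010], and a variant of the multi-peak valuations of Dobzinski and Vondrák [2013]. Hiding a useful bundle among decoys is an idea from communication lower bounds such as Dobzinski et al. [2014]. There a bidder lacks the bits to mention the bundle. Here she lacks the incentive.

The correlation gap is due to Agrawal et al. [2012], and Yan [2011] applied it to mechanism design. Our auction draws on three further ideas:

- Bidder-specific bundle prices certify efficiency [Bikhchandani and Ostroy, 2002; Nisan and Segal, 2006].
- Random offers give strict incentives [Becker et al., 1964; Fiat et al., 2013].
- Participants can supply prices or beliefs about one another [Hurwicz, 1979; Caillaud and Robert, 2005].

## 2 Preliminaries

There are $n\ge2$ bidders and a set $M$ of $m$ items. A *valuation* is a monotone function $v:2^M\to[0,1]$ with $v(\emptyset)=0$. We write $v\vee w$ for the pointwise maximum. An allocation is a tuple of $n$ disjoint bundles, so the set $X$ of allocations has size $(n+1)^m$. Let
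$$\mathrm{Opt}(\mathbf v)=\max_{y\in X}\sum_i v_i(y_i).$$
For a distribution $\pi$ over valuation profiles, $\mathrm{Opt}(\pi)$ denotes the expectation of this quantity. A *prior* $\mathbf F=\prod_iF_i$ is always a product distribution.

An auction $A$ gives each bidder an arbitrary measurable set of actions. It maps each action profile to a random allocation $x$ and payments $P$. Utilities are quasi-linear, and expected payments are assumed finite. Multi-round auctions are covered through their normal form.

A prior and a mixed strategy profile $\sigma$ induce a distribution $\mathcal D$ of actions, which we call the *data*. They also induce an expected total value $\mathrm{Welfare}(\mathbf F,\sigma)$. Given the data, define
$$U_i(a;v)=\mathbf E\big[v(x_i(a,\mathbf a_{-i}))-P_i(a,\mathbf a_{-i})\big],\qquad u_i(v)=\sup_a U_i(a;v).$$
The profile $\sigma$ is an *$\epsilon$-Bayes-Nash equilibrium* ($\epsilon$-BNE) if $U_i(\sigma_i(v);v)\ge u_i(v)-\epsilon$ for every $i$ and $F_i$-almost every $v$.

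A *menu utility* is a finite-valued function of the form
$$u(v)=\sup_{(\mu,P)\in\mathcal M}\big\{\mathbf E_{S\sim\mu}[v(S)]-P\big\},$$
where $\mathcal M$ is any set of pairs of a lottery over bundles and a payment. In an $\epsilon$-BNE, each $u_i$ is finite at some valuation. Changing the valuation moves every $U_i(a;\cdot)$ by at most $1$, so $u_i$ is finite everywhere and is a menu utility.

### 2.1 Valuation classes and the correlation gap

A class $\mathcal V$ specifies a Borel set of valuations for each finite set of items.

**Definition 1** (Closed Class). *A class is closed if it is preserved by each of the following operations:*

1. *renaming items, or adding worthless items;*
2. *taking pointwise maxima;*
3. *forming $S\mapsto\frac1L\sum_{\ell=1}^L v^\ell(S\cap M_\ell)$ from valuations $v^\ell$ on disjoint item sets $M_\ell$.*

The XOS valuations (maxima of additive functions), the subadditive valuations and the monotone valuations are closed classes.

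For a joint distribution $\pi$ over profiles, let $\pi_i$ be its marginals and let $\pi^\times=\prod_i\pi_i$.

**Definition 2** (Correlation Gap). *For $n$ bidders and a class $\mathcal V$, let*
$$\kappa_m=\sup_\pi\frac{\mathrm{Opt}(\pi)}{\mathrm{Opt}(\pi^\times)},\qquad \kappa=\sup_m\kappa_m.$$
*Here $\pi$ ranges over finitely supported distributions of profiles from $\mathcal V$ on $m$ items with $\mathrm{Opt}(\pi)>0$.*

We have $\kappa\le n$, because $\mathrm{Opt}(\pi)\le\sum_i\mathbf E[v_i(M)]\le n\,\mathrm{Opt}(\pi^\times)$. The inequality $\mathrm{Opt}(\pi)\le\kappa_m\mathrm{Opt}(\pi^\times)$ extends to arbitrary $\pi$ by rounding each valuation to an arbitrarily fine finite net in $\mathcal V$.

## 3 Price of Anarchy from Data

We first add a tolerance to the definition of Hoy et al. [2015].

**Definition 3** (Robust Empirical Price of Anarchy). *For an auction $A$ and data $\mathcal D$,*
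$$EPoA_\epsilon(A,\mathcal D)=\sup\frac{\mathrm{Opt}(\mathbf F')}{\mathrm{Welfare}(\mathbf F',\sigma')},$$
*where the supremum is over priors $\mathbf F'$ on $\mathcal V$ and $\epsilon$-BNE $\sigma'$ that generate $\mathcal D$. The price of anarchy $PoA_\epsilon(A)$ is the same supremum without the restriction to $\mathcal D$.*

This is the best bound available to an analyst who knows $A$, $\mathcal D$ and $\mathcal V$, and who trusts bidders to optimize within $\epsilon$. We bound it from below for all auctions, and then from above for one auction.

### 3.1 What Best Responses Cannot Reveal

The only fact about auctions that the barrier uses is the following.

**Lemma 4** (One More Option). *Let $u$ be a menu utility, and let $w_0,\dots,w_N$ be i.i.d. random valuations, with $N\ge1$. Then*
$$\mathbf E\big[u(w_0\vee w_1\vee\dots\vee w_N)-u(w_1\vee\dots\vee w_N)\big]\le\frac1{N+1}.$$

*Proof.* Fix the draws. Let $v$ be the maximum of all of them, and let $v^{-k}$ be the maximum with $w_k$ omitted. Choose a menu entry $(\mu,P)$ that is within $\xi>0$ of optimal for $v$. The same entry is available to $v^{-k}$, so
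$$u(v)-u(v^{-k})\le\xi+\mathbf E_{S\sim\mu}\big[v(S)-v^{-k}(S)\big].$$
For each $S$, at most one index $k$ has $v(S)>v^{-k}(S)$, and that difference is at most $1$. Summing over $k$ and letting $\xi\to0$ gives $\sum_k[u(v)-u(v^{-k})]\le1$. By symmetry, the $N+1$ terms have equal expectations. □

For a joint distribution $\pi$, let $\mathbf F^{\pi,N}$ be the prior in which $v_i$ is the maximum of $N$ draws from $\pi_i$. All draws are independent, within and across bidders.

**Lemma 5** (Planting). *Let $\pi$ be finitely supported, and suppose that for each $i$ all maxima of valuations in the support of $\pi_i$ lie in $\mathcal V$. Let $\epsilon>0$, and let $\sigma$ be an $\epsilon$-BNE of any auction under $\mathbf F=\mathbf F^{\pi,N}$. Then there are a prior $\mathbf F'$ on $\mathcal V$ and a $2\epsilon$-BNE $\sigma'$ with the same data such that*
$$\mathrm{Opt}(\mathbf F')\ge\mathrm{Opt}(\pi)-\frac n{N\epsilon},\qquad \mathrm{Welfare}(\mathbf F',\sigma')\le\mathrm{Opt}(\mathbf F)+2n\epsilon .$$

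*Proof.* Let $\Delta_i(v,w)=u_i(v\vee w)-u_i(v)\ge0$. Fix a profile $\mathbf w$ in the support of $\pi$, and define
$$\phi_i(v)=\begin{cases}v\vee w_i&\text{if }\Delta_i(v,w_i)\le\epsilon,\\ v&\text{otherwise.}\end{cases}$$
Let $F_i'$ be the law of $\phi_i(v)$ for $v\sim F_i$. Since $\mathbf w$ is fixed, the new valuations are independent.

Under $\sigma_i'$, a bidder with valuation $v'$ draws $v$ from $F_i$ conditioned on $\phi_i(v)=v'$, and then plays $\sigma_i(v)$. The data are unchanged, and so are the functions $U_i$ and $u_i$. For each $v$ in the support of $F_i$,
$$U_i(\sigma_i(v);v)\le U_i(\sigma_i(v);\phi_i(v))\le u_i(\phi_i(v))\le u_i(v)+\epsilon\le U_i(\sigma_i(v);v)+2\epsilon .$$

The second and third terms differ by at most $2\epsilon$, so $\sigma'$ is a $2\epsilon$-BNE. The first and second terms also differ by at most $2\epsilon$, and they involve the same payments. So each bidder's expected value rises by at most $2\epsilon$. Since $\mathrm{Welfare}(\mathbf F,\sigma)\le\mathrm{Opt}(\mathbf F)$, the welfare bound follows.

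It remains to choose $\mathbf w$. Using the optimal allocation for $\mathbf w$ gives
$$\mathrm{Opt}(\phi_1(v_1),\dots,\phi_n(v_n))\ge\mathrm{Opt}(\mathbf w)-\big|\{i:\Delta_i(v_i,w_i)>\epsilon\}\big|.$$
Draw $\mathbf w\sim\pi$ independently of $\mathbf v\sim\mathbf F$. By Lemma 4 and Markov's inequality, $\Pr[\Delta_i(v_i,w_i)>\epsilon]\le1/(N\epsilon)$. Hence $\mathrm{Opt}(\mathbf F')$ meets the stated bound on average over $\mathbf w$, and therefore for some $\mathbf w$. □

In a closed class we can make $N$ exponentially large while keeping the optimal welfare close to its value at $N=1$.

**Theorem 6** (Barrier). *Fix a closed class $\mathcal V$, $n\ge2$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all sufficiently large $m$, some finitely supported prior $\mathbf F$ on $\mathcal V$ has the following property. For every auction $A$, every $\epsilon\in[e^{-cm},c]$, and the data $\mathcal D$ of every $\epsilon$-BNE of $A$ under $\mathbf F$,*
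$$EPoA_{2\epsilon}(A,\mathcal D)>\kappa-\gamma .$$
*The prior that witnesses this inequality has optimal welfare at least $c$.*

*Proof.* Choose a finitely supported $\pi^0$ on $m_0$ items such that $K^+=\mathrm{Opt}(\pi^0)$ and $K^-=\mathrm{Opt}((\pi^0)^\times)$ satisfy $K^+>(\kappa-\gamma)K^-$. Choose $c\in(0,K^+)$ small enough that
$$K^+>(\kappa-\gamma)\big(K^-+n\sqrt{ncm_0}+2nc\big).\tag{1}$$

Form $L=\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ items, and let any remaining items be worthless. To draw from $\pi$, draw a profile from $\pi^0$ independently on each block, and average each bidder's valuations across blocks. The optimum of such a profile is the average of the block optima, so $\mathrm{Opt}(\pi)=K^+$. Put $N=\lceil e^{2cm}\rceil$ and $\mathbf F=\mathbf F^{\pi,N}$.

If $v_i=\max_kw_{i,k}$, then
$$\mathrm{Opt}(\mathbf v)=\max_{k_1,\dots,k_n}\mathrm{Opt}(w_{1,k_1},\dots,w_{n,k_n}).$$
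Each of these $N^n$ terms is an average of $L$ independent variables in $[0,n]$ with mean $K^-$. By Hoeffding's lemma, each term is sub-Gaussian with variance proxy $n^2/(4L)$. The standard bound on the expected maximum of sub-Gaussian variables gives
$$\mathrm{Opt}(\mathbf F^{\pi,N})\le K^-+n\sqrt{\frac{n\ln N}{2L}}.\tag{2}$$
As $m\to\infty$, the right side tends to $K^-+n\sqrt{ncm_0}$.

Since $\mathcal V$ is closed, Lemma 5 applies. It gives a $2\epsilon$-BNE with data $\mathcal D$ under a prior with optimal welfare at least $K^+-ne^{-cm}$. The welfare of this equilibrium is at most the right side of (2) plus $2nc$. For large $m$, both claims follow from (1) and $c<K^+$. □

In particular, $PoA_{2\epsilon}(A)>\kappa-\gamma$ for every auction that has an $\epsilon$-BNE under $\mathbf F$. By Nash's theorem this includes every auction with finitely many actions. The theorem also covers truthful play in VCG, whose outcome is optimal although its data cannot show this.

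### 3.2 An Auction That Certifies the Correlation Gap

A *price list* is a function $q:2^M\to\mathbb R_{\ge0}$ with $q(\emptyset)=0$. Let $\mathcal P$ be the set of price lists with entries in $[0,1]$. For a valuation $b$, define
$$h(b,q)=\max_S\,[b(S)-q(S)]\in[0,1].$$
For $\mathbf p\in\mathcal P^n$ and $\beta>0$, define the smoothed maximum revenue
$$\Psi(\mathbf p)=\frac1\beta\ln\Big(\frac1{|X|}\sum_{y\in X}e^{\beta\sum_ip_i(y_i)}\Big)\in[0,n].$$

Given an accuracy $\zeta\in(0,1)$, set
$$\eta=\frac\zeta{2n},\qquad\omega=\frac{\zeta}{n(n+1)},\qquad\beta=\frac{3\ln|X|}\zeta .$$

**Definition 7** (Audited Auction). *In the auction $A_\zeta$, bidder $i$ submits a report $b_i\in\mathcal V$ and a list $p_{i+1}\in\mathcal P$ for the next bidder, with indices taken modulo $n$. Let $x$ maximize reported welfare. Let $\tau_i(S)$ be the decrease in the other bidders' optimal reported welfare when the items $S$ are removed. Then $x_i$ maximizes $b_i-\tau_i$.*

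1. *With probability $1-\eta$, run VCG: each bidder $i$ receives $x_i$ and pays $\tau_i(x_i)$.*
2. *Otherwise, choose a bidder $i$, one of the two lists $q\in\{\tau_i,p_i\}$, and a fee $r\in[0,1]$, uniformly and independently. If $h(b_i,q)\ge r$, sell her a bundle $S$ maximizing $b_i-q$ at price $q(S)+r$, using $S=x_i$ for the list $\tau_i$. Nothing else is sold.*
3. *In either case, for each $i$, pay bidder $i-1$ the bonus $\omega\,(n+1-h(b_i,p_i)-\Psi(\mathbf p))$.*

Ties are broken in a fixed order. The bonuses are nonnegative and total at most $\zeta$. A bidder's report does not affect her bonus, and the list she submits does not affect her trades. She can therefore change either part of her action separately.

The certificate consists of two observable quantities, the *reported welfare* and the *cover*:
$$\mathrm{Rep}=\mathrm{Opt}(\mathbf b),\qquad \mathrm{Cov}=\sum_ih(b_i,p_i)+\max_{y\in X}\sum_ip_i(y_i).$$

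**Lemma 8** (Validity). *In any $\epsilon$-BNE of $A_\zeta$, with $d=2\sqrt{n\epsilon/\eta}$,*
$$\mathrm{Opt}(\mathbf F)\le\mathbf E[\mathrm{Cov}]+nd,\qquad \mathrm{Welfare}(\mathbf F,\sigma)\ge\mathbf E[\mathrm{Rep}]-n(\eta+d+\epsilon).$$

*Proof.* Let bidder $i$ switch to the report $v_i$ and keep her list. In the VCG branch she gains
$$g_i=h(v_i,\tau_i)-\big(v_i(x_i)-\tau_i(x_i)\big)\ge0 .$$

Consider an audit of bidder $i$ at list $q$, and write $h_b=h(b_i,q)$ and $h_v=h(v_i,q)$. Her original report earns at most $\int_0^{h_b}(h_v-r)\,dr$, while the true report earns $h_v^2/2$. She therefore gains at least $(h_v-h_b)^2/2$.

All these gains are nonnegative, and her total expected gain is at most $\epsilon$. Each of her two audits has probability $\eta/(2n)$. By the Cauchy–Schwarz inequality,
$$\mathbf E\,|h(v_i,q)-h(b_i,q)|\le d\quad\text{for }q\in\{\tau_i,p_i\},\qquad(1-\eta)\,\mathbf E[g_i]\le\epsilon.\tag{3}$$

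Every bundle $S$ satisfies $v_i(S)\le h(v_i,p_i)+p_i(S)$. Summing over an optimal allocation and applying (3) gives the first claim.

For the second claim, note that
$$b_i(x_i)-v_i(x_i)=h(b_i,\tau_i)-h(v_i,\tau_i)+g_i .$$
By (3), the VCG branch alone contributes welfare at least $(1-\eta)(\mathbf E[\mathrm{Rep}]-nd)-n\epsilon$. Since $\mathrm{Rep}\le n$, the claim follows. □

To compare the cover with the reported welfare, we use a form of transport duality (see Kellerer [1984]). A short proof is in Appendix A.

**Lemma 9** (Transport). *Let $b$ be a random valuation and let $\nu$ be a distribution over bundles. Then*
$$\min_{q\in\mathcal P}\big\{\mathbf E[h(b,q)]+\mathbf E_{S\sim\nu}[q(S)]\big\}\le\sup\mathbf E[b(S)],$$
*where the supremum is over couplings of $b$ with $S\sim\nu$.*

**Lemma 10** (Covering). *In any $\epsilon$-BNE of $A_\zeta$, and for any $\theta\in(0,1]$,*
$$\mathbf E[\mathrm{Cov}]\le\kappa_m\,\mathbf E[\mathrm{Rep}]+\frac{\ln|X|}\beta+\frac{n\beta\theta}2+\frac{n\epsilon}{\omega\theta}.$$

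*Proof.* Given $\mathbf p$, draw an allocation $Y$ with probability proportional to $\exp(\beta\sum_ip_i(Y_i))$. The log of the normalizing constant is at least $\beta\max_y\sum_ip_i(y_i)$. It also equals $\beta\,\mathbf E[\sum_ip_i(Y_i)\mid\mathbf p]$ plus an entropy, which is at most $\ln|X|$. Hence
$$\mathbf E[\mathrm{Cov}]\le\sum_i\mathbf E\big[h(b_i,p_i)+p_i(Y_i)\big]+\frac{\ln|X|}\beta.\tag{4}$$

Let $q_i$ be the minimizer in Lemma 9 for $b_i$ and the unconditional law of $Y_i$. Let bidder $i-1$ keep her report and replace $p_i$ by $(1-\theta)p_i+\theta q_i$. By convexity, $h(b_i,p_i)$ changes by at most $\theta\,[h(b_i,q_i)-h(b_i,p_i)]$. Since $|q_i-p_i|\le1$, Hoeffding's lemma bounds the change in $\Psi$:
$$\frac1\beta\ln\mathbf E\big[e^{\beta\theta(q_i-p_i)(Y_i)}\mid\mathbf p\big]\le\theta\,\mathbf E\big[(q_i-p_i)(Y_i)\mid\mathbf p\big]+\frac{\beta\theta^2}2 .$$
Her expected bonus rises by at most $\epsilon$. Therefore
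$$\mathbf E\big[h(b_i,p_i)+p_i(Y_i)\big]\le\mathbf E\big[h(b_i,q_i)+q_i(Y_i)\big]+\frac{\beta\theta}2+\frac\epsilon{\omega\theta}.\tag{5}$$

Now take, for each $i$, any coupling of the laws of $b_i$ and $Y_i$. Draw $Y$, and then draw each $b_i'$ from its conditional law given $Y_i$ under that coupling. Let $\pi$ be the law of $\mathbf b'$. The actual reports are independent and have the same marginals, so their law is $\pi^\times$. Thus
$$\sum_i\mathbf E[b_i'(Y_i)]\le\mathrm{Opt}(\pi)\le\kappa_m\mathrm{Opt}(\pi^\times)=\kappa_m\mathbf E[\mathrm{Rep}].$$
By Lemma 9, $\sum_i\mathbf E[h(b_i,q_i)+q_i(Y_i)]\le\kappa_m\mathbf E[\mathrm{Rep}]$. Summing (5) over $i$ and substituting in (4) completes the proof. □

Validity and covering together give the guarantee.

**Theorem 11** (Matching Guarantee). *Let $\mathcal V$ be any class, $n\ge2$ and $\zeta\in(0,1)$. The auction $A_\zeta$ has an exact BNE under every prior on $\mathcal V$. If*
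$$\epsilon\le\frac{\zeta^4}{128\,n^4\,m\ln(n+1)},$$
*then every $\epsilon$-BNE under every such prior satisfies*
$$\mathrm{Opt}(\mathbf F)\le\mathbf E[\mathrm{Cov}]+\zeta,\qquad \mathbf E[\mathrm{Cov}]\le\kappa_m\mathbf E[\mathrm{Rep}]+\zeta,\qquad \mathbf E[\mathrm{Rep}]\le\mathrm{Welfare}(\mathbf F,\sigma)+\zeta .$$
*In particular, $\mathrm{Opt}(\mathbf F)\le\kappa_m\,\mathrm{Welfare}(\mathbf F,\sigma)+(n+2)\zeta$.*

*Proof.* For existence, let all bidders report truthfully. Let the lists be a fixed minimizer of $\sum_i\mathbf E[h(v_i,p_i)]+\Psi(\mathbf p)$ over the compact set $\mathcal P^n$. Truthful reports are optimal in every branch. Each list maximizes its author's expected bonus given the other lists. This profile is an exact BNE.

The bound on $\epsilon$ gives $nd\le\zeta/4$ and $n\epsilon\le\zeta/4$. Since $n\eta=\zeta/2$, Lemma 8 gives the first and third inequalities.

For the second, apply Lemma 10 with $\theta=2\zeta/(3n\beta)$. Its first two error terms equal $\zeta/3$. Its last error term equals $9n^3(n+1)\epsilon\ln|X|/(2\zeta^3)$, which is at most $\zeta/3$. The final claim uses $\kappa_m\le n$. □

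For a closed class, Theorems 6 and 11 match. The ratio $\kappa$ is attainable with vanishing additive loss at an inverse-polynomial tolerance. No smaller ratio is attainable with vanishing additive loss, even at an exponentially small tolerance.

## 4 Learning Agents and Adaptive Experiments

An auctioneer might try to uncover hidden options by experimenting. We show that the barrier survives this.

There are $T$ rounds. In each round, the auctioneer chooses an auction by any randomized rule applied to the *record* of earlier auctions, actions and outcomes. Valuations are then drawn afresh from the prior, as in Hartline et al. [2015]. Each bidder's algorithm chooses an action using the current auction, her valuations so far, and the part of the record that she observes.

**Definition 12** (Average Regret). *Fix a nonempty set $\mathcal R_i$ of rules that choose an action from the record and the current auction. Let $\bar u_i(v)$ be the supremum, over these rules, of the expected average utility for valuation $v$ against the realized play of the auctioneer and the other bidders. Bidder $i$'s average regret is $\mathbf E_{v\sim F_i}[\bar u_i(v)]$ minus her expected average realized utility.*

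For a fixed auction, constant rules give regret against the best fixed map from valuations to bids. Allowing all rules gives regret against a best response to the record in each round.

**Theorem 13** (Barrier for Learning Agents). *Let $\mathcal V$, $n$, $\gamma$, $c$ and $\mathbf F$ be as in Theorem 6, with $m$ sufficiently large. Take any horizon, any auctioneer's rule, and any bidders' algorithms with finite regret under $\mathbf F$. Then there are a prior $\mathbf F'$ on $\mathcal V$ and bidders' algorithms such that:*

1. *the whole record has the same distribution;*
2. *each bidder's average regret is larger by at most $e^{-cm}$;*
3. *$\mathrm{Opt}(\mathbf F')$ exceeds $\kappa-\gamma$ times the expected average welfare.*

*Proof.* Use $\pi$ and $N$ from the proof of Theorem 6. For a fixed profile $\mathbf w$, let $F_i'$ be the law of $v\vee w_i$ for $v\sim F_i$. A bidder with valuation $v'$ draws $v$ conditioned on $v\vee w_i=v'$ and passes $v$ to her old algorithm. This preserves the law of the record.

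Her realized utility does not fall, so her regret rises by at most
$$\bar\Delta_i(w_i)=\mathbf E_{v\sim F_i}[\bar u_i(v\vee w_i)-\bar u_i(v)]\ge0.$$
Since $\bar u_i$ is a menu utility, Lemma 4 gives $\mathbf E_{w_i\sim\pi_i}[\bar\Delta_i(w_i)]\le1/(N+1)$.

Let $W(\mathbf w)$ be the expected average welfare under $\mathbf F'$. The simulated play does not depend on $\mathbf w$, so $W(\mathbf w)$ is a sum of terms that each involve a single $w_i$. Therefore
$$\mathbf E_{\mathbf w\sim\pi}[W(\mathbf w)]=\mathbf E_{\mathbf w\sim\pi^\times}[W(\mathbf w)]\le\mathrm{Opt}(\mathbf F^{\pi,N+1}).$$

Consider
$$Z(\mathbf w)=\mathrm{Opt}(\mathbf w)-(\kappa-\gamma)W(\mathbf w)-ne^{cm}\sum_i\bar\Delta_i(w_i).$$
Its mean under $\pi$ is at least $K^+-(\kappa-\gamma)\mathrm{Opt}(\mathbf F^{\pi,N+1})-n^2e^{-cm}$. This is positive for large $m$, by (1) and by (2) with $N+1$ in place of $N$.

Fix $\mathbf w$ with $Z(\mathbf w)>0$. The second claim follows from $\mathrm{Opt}(\mathbf w)\le n$, and the third from $\mathrm{Opt}(\mathbf F')\ge\mathrm{Opt}(\mathbf w)$. □

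## 5 Statistical Properties of the Guarantees

The certificate of Theorem 11 consists of two expectations of bounded variables. Its sampling error does not depend on the number of items.

**Corollary 14.** *Let $\epsilon$ be as in Theorem 11. Let $\widehat{\mathrm{Cov}}$ and $\widehat{\mathrm{Rep}}$ be averages over $T$ independent runs of an $\epsilon$-BNE of $A_\zeta$ with data $\mathcal D$, and let $s=n\sqrt{\ln(2/\delta)/(2T)}$. With probability at least $1-\delta$,*
$$EPoA_\epsilon(A_\zeta,\mathcal D)\le\frac{\widehat{\mathrm{Cov}}+\zeta+2s}{\widehat{\mathrm{Rep}}-\zeta-s}$$
*whenever the denominator is positive.*

*Proof.* Apply Hoeffding's inequality to $\mathrm{Cov}\in[0,2n]$ and $\mathrm{Rep}\in[0,n]$. Their expectations depend only on $\mathcal D$, and Theorem 11 applies to every prior and $\epsilon$-BNE that generate $\mathcal D$. □

An analyst who trusts bidders to much finer precision can do better. The exponential scale in Theorem 6 is therefore necessary, up to the constant in the exponent.

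**Proposition 15.** *For monotone valuations and $\gamma\in(0,1)$, there is a truthful prior-free auction in which every $\epsilon$-BNE with $\epsilon\le\gamma^3/(64n^42^m)$ has welfare at least $\mathrm{Opt}(\mathbf F)-\gamma$.*

*Proof.* Run VCG with probability $1-\eta$, where $\eta=\gamma/(2n)$. Otherwise choose a bidder $i$, a bundle $S$ and a price $r\in[0,1]$ uniformly, and sell $S$ to $i$ at price $r$ if $b_i(S)\ge r$.

As in Lemma 8, switching to the truth gains at least $\frac{\eta}{2n2^m}\mathbf E\|b_i-v_i\|_\infty^2$. Hence $\mathbf E\|b_i-v_i\|_\infty\le\gamma/(4n)$. The VCG allocation loses at most $2\sum_i\|b_i-v_i\|_\infty$, which is at most $\gamma/2$ in expectation. The random offers lose at most $n\eta=\gamma/2$. □

## 6 Analysis of the Standard Valuation Classes

We now apply the results to particular classes, with proofs in Appendix B. Parts (a) and (c) of the next proposition use standard rounding arguments (compare Feige [2009]).

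**Proposition 16** (Correlation Gaps).

- *(a) For XOS valuations, $\kappa=1/(1-(1-1/n)^n)$.*
- *(b) For subadditive valuations, $\kappa\ge2n/(n+1)$. If $n=2$, then $\kappa\le3/2$.*
- *(c) For monotone valuations, $\kappa=n$ and $\kappa_m\le6\sqrt m$.*

With independent valuations, every BNE of simultaneous first-price auctions has welfare at least $\mathrm{Opt}(\mathbf F)/\rho$. Here $\rho=e/(e-1)$ for XOS bidders [Syrgkanis and Tardos, 2013] and $\rho=2$ for subadditive bidders [Feldman et al., 2013]. Both proofs use one deviation per bidder, so an $\epsilon$-BNE loses at most a further $n\epsilon$. Theorem 6 and Proposition 16 show that these ratios are optimal.

**Corollary 17.** *Let $\rho<e/(e-1)$ for XOS valuations, or $\rho<2$ for subadditive valuations. There are $n$ and $c>0$ such that the following holds for all large $m$, with $\epsilon=e^{-cm}$. Every $n$-bidder auction that has an $\epsilon$-BNE under each finitely supported prior has $PoA_{2\epsilon}(A)>\rho$, on an instance with optimal welfare at least $c$.*

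Lemma 5 also applies when $n$ grows with $m$, and to some classes that are not closed.

**Proposition 18** (Further Barriers). *In each case below there is a prior under which the data of every $\epsilon$-BNE of every auction satisfy the stated bound.*

- *(a) For monotone valuations with $m\ge2$, $0<\epsilon\le1/m$ and $2\le n\le\sqrt{m/(9\ln(1/\epsilon))}$, we have $EPoA_{2\epsilon}\ge n/16$.*
- *(b) For two submodular bidders and any $\gamma>0$, there is $c>0$ such that $EPoA_{2\epsilon}>26/25-\gamma$ for all large even $m$, with $\epsilon=e^{-cm}$.*

For gross substitutes, a smoothed VCG auction is both precise and robust. Johari and Tsitsiklis [2009] use differentiability in a similar way for exact equilibria with divisible goods.

**Theorem 19** (Gross Substitutes). *For gross substitutes valuations and $\gamma\in(0,1)$, there is a prior-free auction, truthful in expectation, in which every $\epsilon$-BNE with $\epsilon\le\gamma^3/(27n^2m^2)$ has welfare at least $\mathrm{Opt}(\mathbf F)-\gamma$.*

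Table 1 collects the bounds. We do not determine the exact ratio for submodular bidders, or the numerical value of $\kappa$ for a fixed number of subadditive bidders.

| Valuations | Barrier for all auctions | Attainable ratio |
|---|---|---|
| Gross substitutes | $1$ | $1$ |
| Submodular, $n=2$ | $26/25$ | $4/3$ |
| XOS | $1/(1-(1-1/n)^n)$ | $1/(1-(1-1/n)^n)$ |
| Subadditive | $2n/(n+1)$ | $2$, and $3/2$ if $n=2$ |
| Monotone | $n$ | $\min\{n,6\sqrt m\}$ |

Table 1: Barriers are approached for fixed $n$, large $m$ and exponentially small tolerance. Attainable ratios hold up to an arbitrarily small additive loss, at inverse-polynomial tolerance.

## A Appendix for Price of Anarchy from Data

**Lemma 9 (Restatement).** *The minimum over $q\in\mathcal P$ of $\mathbf E[h(b,q)]+\mathbf E_{S\sim\nu}[q(S)]$ is at most the supremum of $\mathbf E[b(S)]$ over couplings of $b$ with $S\sim\nu$.*

*Proof.* Let $D$ range over random bundles jointly distributed with $b$. The minimum in question is $\min_q\sup_Df(q,D)$, where
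$$f(q,D)=\mathbf E[b(D)]+\sum_{S\ne\emptyset}q(S)\big(\nu(S)-\Pr[D=S]\big).$$
The function $f$ is affine in $q$, which ranges over a compact convex set. It is also affine in the finite-dimensional vector $(\mathbf E[b(D)],(\Pr[D=S])_S)$, which ranges over a convex set. By the minimax theorem, the value equals
$$\sup_D\Big\{\mathbf E[b(D)]-\sum_{S\ne\emptyset}\big(\Pr[D=S]-\nu(S)\big)_+\Big\}.$$

Fix $D$. For each nonempty $S$, reset $D$ to $\emptyset$ on a part of the event $\{D=S\}$ of probability $(\Pr[D=S]-\nu(S))_+$. Since $b\le1$, this lowers $\mathbf E[b(D)]$ by at most the subtracted sum.

Every nonempty $S$ now has probability at most $\nu(S)$. Reassign part of the event $\{D=\emptyset\}$ so that the law of $D$ becomes $\nu$. This does not lower $\mathbf E[b(D)]$, and it produces a coupling. □

## B Appendix for the Standard Valuation Classes

**Proof of Proposition 16(a).** For the lower bound, take one item, worth $1$ to a uniformly random bidder and $0$ to the others. Then $\mathrm{Opt}(\pi)=1$ and $\mathrm{Opt}(\pi^\times)=1-(1-1/n)^n$.

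For the upper bound, draw $\mathbf v\sim\pi$ with optimal allocation $y$. Choose nonnegative additive functions $a_i\le v_i$, supported on $y_i$, with $a_i(y_i)=v_i(y_i)$. For each item $j$ and each $t\ge0$, disjointness gives
$$Q=\sum_i\Pr[a_i(j)>t]\le1.$$
Now draw the pairs $(v_i,a_i)$ independently across bidders, and give each item $j$ to a bidder with the largest $a_i(j)$. By the AM–GM inequality and concavity,
$$\Pr\big[\max_ia_i(j)>t\big]\ge1-(1-Q/n)^n\ge\big(1-(1-1/n)^n\big)Q .$$
Integrating over $t$ and summing over $j$ gives $\mathrm{Opt}(\pi^\times)\ge(1-(1-1/n)^n)\,\mathrm{Opt}(\pi)$. □

**Proof of Propositions 16(c) and 18(a).** Assign each item to a uniformly random bidder, obtaining a partition $B_1,\dots,B_n$. Let $\pi$ be the law of the valuations $w_i(S)=\mathbf 1[\emptyset\ne B_i\subseteq S]$. Two independently drawn parts are disjoint with probability $(1-1/n^2)^m\le e^{-m/n^2}$. Under $\mathbf F^{\pi,N}$, welfare above $1$ requires a disjoint pair belonging to different bidders. Hence
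$$\mathrm{Opt}(\pi)\ge n(1-e^{-m/n}),\qquad\mathrm{Opt}(\mathbf F^{\pi,N})\le1+n^3N^2e^{-m/n^2}.\tag{6}$$
Taking $N=1$ and $m\to\infty$ gives $\kappa=n$.

Under the hypotheses of Proposition 18(a), take $N=\lceil2/\epsilon\rceil\le3/\epsilon$. We have $e^{-m/n^2}\le\epsilon^9$, $n\le1/\epsilon$ and $\epsilon\le1/2$. So (6) gives $\mathrm{Opt}(\pi)\ge3n/4$ and $\mathrm{Opt}(\mathbf F^{\pi,N})\le1+9\epsilon^4\le2$. Lemma 5 then gives optimal welfare at least $n/4$ and equilibrium welfare at most $4$.

To bound $\kappa_m$, take any $\pi$ with optimal allocation $y$. Call a bundle *large* if it has more than $\sqrt m$ items. An allocation has fewer than $\sqrt m$ large bundles, so these contribute at most $\sqrt m\,\mathbf E_\pi[\max_iv_i(M)]$. By part (a) for a single item, this is at most $2\sqrt m\,\mathrm{Opt}(\pi^\times)$.

For the remaining bundles, draw the pairs $(v_i,y_i)$ independently across bidders. Activate each bundle that is not large with probability $1/(2\sqrt m)$. Serve an active bundle if it meets no other active bundle. Each item lies in at most one bundle in expectation, so an active bundle is served with probability at least $1/2$. These bundles therefore contribute at most $4\sqrt m\,\mathrm{Opt}(\pi^\times)$. □

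**Proof of Proposition 16(b).** Replace each $w_i$ above by $\frac12(\mathbf 1[S\ne\emptyset]+w_i(S))$. This valuation is subadditive, since it takes values in $\{1/2,1\}$ on nonempty sets. By (6), as $m\to\infty$ we have $\mathrm{Opt}(\pi)\to n$ and $\mathrm{Opt}(\pi^\times)\le(n+1)/2+o(1)$.

Now let $n=2$. Draw $(f,g)$ from any $\pi$, with optimal split $(S,\bar S)$, where the bar denotes the complement. Let $R$ be an independent copy of $S$. Generate $\pi^\times$ from two independent such draws, and consider three allocations:

- The split drawn with the first bidder's valuation has welfare $\mathbf E[f(S)+g(\bar R)]$.
- The split drawn with the second bidder's valuation has welfare $\mathbf E[f(R)+g(\bar S)]$.
- The reverse of an independent split has welfare $\mathbf E[f(\bar R)+g(R)]$.

By subadditivity, these sum to at least $\mathrm{Opt}(\pi)+\mathbf E[f(M)+g(M)]\ge2\,\mathrm{Opt}(\pi)$. Thus $3\,\mathrm{Opt}(\pi^\times)\ge2\,\mathrm{Opt}(\pi)$. □

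**Proof of Proposition 18(b).** Fix $\xi\in(0,1)$. For some $c'>0$ and all large even $m$, there is a set $\mathcal C\subseteq\{\pm1\}^m$ of at least $e^{c'm}$ vectors with zero coordinate sum and pairwise inner products at most $\xi m$. To obtain it, take a Gilbert–Varshamov code of length $m/2$ and append to each word its negation.

For $x\in[0,1]^m$, put $s=\frac1m\sum_jx_j$ and $z_\chi=\frac1m\sum_j\chi_jx_j$. With $z_0=(1+\xi)/4$, define
$$w_\chi(x)=s(2-s)+(z_\chi-z_0)_+^2 .$$
We identify bundles with their indicator vectors.

Distinct $\chi,\chi'\in\mathcal C$ are both $+1$ on at most $(1+\xi)m/4$ coordinates, so $z_\chi+z_{\chi'}\le2z_0$. Hence at each $x$ at most one of the terms $(z_\chi-z_0)_+$ is positive. The maximum of $w_\chi$ over a nonempty family $\mathcal F\subseteq\mathcal C$ is therefore
$$f=s(2-s)+\sum_{\chi\in\mathcal F}(z_\chi-z_0)_+^2,\qquad\text{with}\qquad\partial_jf=\frac2m\Big[1-s+\sum_{\chi\in\mathcal F}\chi_j(z_\chi-z_0)_+\Big].$$

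The zero coordinate sum gives $z_\chi\le1-s$, so $\partial_jf\ge0$. As a function of any one coordinate, $\partial_jf$ is continuous and piecewise linear, with slopes at most $\frac2{m^2}(-1+1)=0$. Thus $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f(M)=1$. The same holds for the code $-\mathcal C$.

Let $\pi$ give the two bidders $w_\chi$ and $w_{-\chi}$ for a uniform $\chi\in\mathcal C$. Write $\alpha=(1/2-z_0)^2$. Splitting the items by the sign of $\chi$ gives $\mathrm{Opt}(\pi)\ge3/2+2\alpha$.

For $\chi\ne\chi'$, we use $z_{-\chi'}(\bar S)=z_{\chi'}(S)$ and the fact that every $z_\chi$ is at most $1/2$. These give
$$w_\chi(S)+w_{-\chi'}(\bar S)\le s(2-s)+(1-s^2)+\alpha\le3/2+\alpha .$$
Under $\mathbf F^{\pi,N}$, the bidders draw a common index with probability at most $N^2e^{-c'm}$. So $\mathrm{Opt}(\mathbf F^{\pi,N})\le3/2+\alpha+2N^2e^{-c'm}$.

Apply Lemma 5 with $c=c'/5$, $\epsilon=e^{-cm}$ and $N=\lceil\epsilon^{-2}\rceil$. As $m\to\infty$, the resulting ratio is at least $(3/2+2\alpha)/(3/2+\alpha)-o(1)$. As $\xi\to0$, we have $\alpha\to1/16$, and this fraction tends to $26/25$. □

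**Proof of Theorem 19.** A *fractional allocation* gives each bidder a lottery $\mu_i$ over bundles, such that every item's *load* $z_j=\sum_i\Pr_{S\sim\mu_i}[j\in S]$ is at most $1$. We write $f(\mu)$ for expected value. We first show that, for gross substitutes valuations $f_i$, some lottery over allocations has loads at most $z$ and value at least $\sum_if_i(\mu_i)$.

By linear programming duality, the best lottery with loads at most $z$ has value
$$\min_{q\in\mathbb R^m_{\ge0}}\Big\{q\cdot z+\max_{y\in X}\sum_i\big(f_i(y_i)-q(y_i)\big)\Big\},$$
where $q(S)=\sum_{j\in S}q_j$. Fix $q$, and add an additive bidder with item values $q$ who receives the unused loads $\mathbf 1-z$. Markets with gross substitutes valuations have Walrasian equilibria [Kelso and Crawford, 1982]. So no fractional allocation is better than the best integral one, and
$$\sum_if_i(\mu_i)+q\cdot(\mathbf 1-z)\le q(M)+\max_{y\in X}\sum_i\big(f_i(y_i)-q(y_i)\big).$$
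Rearranging proves the claim.

*The auction.* Let $\eta=\gamma/(3m)$ and $\Phi(z)=\eta^{-1}\sum_j(z_j-1+\eta)_+^2$. Bidders report gross substitutes valuations $b_i$. The auction chooses a lottery $\lambda$ over allocations that maximizes $\sum_ib_i(\lambda)-\Phi(z(\lambda))$. It charges the VCG payments for this objective. Switching to the truth then gains bidder $i$ exactly
$$g_i=\max_{\lambda'}J_i(\lambda')-J_i(\lambda),\qquad\text{where } J_i=v_i+\sum_{k\ne i}b_k-\Phi .$$
In an $\epsilon$-BNE, $\mathbf E[g_i]\le\epsilon$.

*Prices.* Fix the valuations and reports. Let $z=z(\lambda)$ and $p=\nabla\Phi(z)\ge0$. If $p_j>0$, withholding item $j$ with a small probability $t$ loses at most $t$ in reported value and saves $p_jt-O(t^2)$. Optimality therefore gives $p_j\le1$, and hence $z_j\le1-\eta/2$. Also $p_j>0$ implies $z_j>1-\eta$, so $p\cdot(\mathbf 1-z)\le m\eta$.

*The comparison.* Let $y$ be optimal for $\mathbf v$, let $z^i$ be bidder $i$'s contribution to the loads, and put $\theta=\eta^2/n\le\eta/2$. Give bidder $i$ the bundle $y_i$ with probability $\theta$ and her old lottery otherwise, and keep the other bidders' lotteries. This is a fractional allocation, with loads $z+\theta(\mathbf 1_{y_i}-z^i)$.

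Apply the claim to this fractional allocation and the valuations $(v_i,\mathbf b_{-i})$. The penalty $\Phi$ is nondecreasing and has a $(2/\eta)$-Lipschitz gradient, so
$$g_i\ge\theta\big[v_i(y_i)-v_i(\lambda)-p\cdot(\mathbf 1_{y_i}-z^i)\big]-\frac{m\theta^2}\eta .$$
Sum over $i$, divide by $\theta$, and take expectations. Since $\sum_i\mathbf 1_{y_i}\le\mathbf 1$, we obtain
$$\mathrm{Opt}(\mathbf F)-\mathrm{Welfare}(\mathbf F,\sigma)\le m\eta+\frac{nm\theta}\eta+\frac{n\epsilon}\theta .$$
Each of the three terms is at most $\gamma/3$. □
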